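# A backward stable path-following method for linear and semidefinite programming with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a path-following method for linear and semidefinite programming whose error is linear, up to logarithms, in the unit roundoff and the data noise. It runs entirely in floating-point arithmetic with unit roundoff $u$ and takes $O(\sqrt n\,\log(1/u)\log(n\log(1/u)))$ Newton steps. On every input it returns an exact primal-dual optimal solution, or an exact certificate of infeasibility, of a problem at relative distance $u\cdot\mathrm{poly}(d,\log(1/u))$ from the given one. Here $n$ is the order of the cone and $d$ counts the variables and constraints. No rank, interior-point, nondegeneracy or boundedness assumption is made, and no condition number enters the bounds. We also treat data that are a noisy copy of a solvable, possibly rank-deficient, problem. The method then recovers the optimal value, and for linear programs an optimal solution, with an error proportional to the noise.

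## 1 Introduction

The subject of this article is the problem

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ x\succeq0, \tag{1}$$

and its dual, which maximizes $b^Ty$ subject to $A^Ty+s=c$, $s\succeq0$. Here $b\in\mathbb R^m$, and $x,s,c$ lie in the space $\mathbb V$ of symmetric matrices of order $n$ with a fixed block-diagonal pattern. Linear programming is the case in which every block has order one.

Luo and Yao [13] observed that standard interior-point codes fail on rank-deficient linear programs when $b$ carries a little noise. They project $b$ onto the range of $A$, and they use the QR decomposition to cope with the ill-conditioned Newton systems. Their convergence theorem assumes exact arithmetic, a strictly feasible start and a proximity condition, so it covers neither source of error. The projection also need not restore feasibility, as the perturbation of $x_1=0$ to $x_1=-\delta$ shows. This leaves the question of how much accuracy a path-following method must lose to noise and rounding.

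In linear algebra the accepted answer is backward stability [9]: the output should solve exactly a problem whose data differ from the input by a modest multiple of the unit roundoff $u$. Backward error bounds exist for the computations of the simplex method [1], but no polynomial bound on its pivots is known. For interior-point methods, the rounding analyses [11, 21, 22] have constants that depend on the data. The polynomial finite-precision algorithms [3, 4, 5, 20] take their precision from a condition number. For instance, Cucker and Peña [4] need $u$ below the inverse square of the condition number to decide polyhedral feasibility. Bit-complexity bounds [6, 8] let the word length exceed the number of accurate digits by at least an unspecified factor. For noisy linear programs in exact arithmetic, regularization attains an error of the order of the noise [19].

However, small residuals and a small duality gap do not give backward stability. Take $A=I$, $b=c=x=(1,t)$, $y=(1,0)$ and $s=(0,t)$. This point is feasible with gap $t^2$, yet every complementary pair is at distance at least $t$ from $(x,s)$. So the central path may have to be followed down to a gap of order $u^2$, far below the error with which the residuals can be evaluated.

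We show that this can be done in working precision, for every input. Theorem 3.2 gives, to our knowledge, the first backward stable polynomial-time method for linear or semidefinite programming. As usual in rounding error analysis, we exclude the simulation of longer words in software. A backward error $\epsilon$ requires only $\log_2(1/\epsilon)+O(\log d+\log\log(1/\epsilon))$ bits, and the leading term is needed just to read the data. In particular, the square of the condition number in the feasibility problem is replaced by its first power. Theorem 4.1 treats noise in all of $A$, $b$ and $c$.

Several ingredients are known: the homogeneous self-dual system [23], primal-dual regularization [7, 17], the short-step analysis of Newton's method [15], and the parametrization of a pair by $x-s$ [2, 14]. Sturm [18] avoids cancellation in semidefinite programming by a different factored representation. We add a rule that moves the small entries of the residual into the data, a balancing of the homogeneous system, and the global error analysis.

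Section 2 describes the method, and Section 3 proves its backward stability. Section 4 deals with noisy data, and Section 5 concludes.

We put $N=\dim\mathbb V$ and $d=N+m$, and identify $\mathbb V$ with $\mathbb R^N$ through its standard orthonormal basis. The norm $\|\cdot\|$ is Euclidean (Frobenius on $\mathbb V$) or the induced operator norm. We write $z=z_+-z_-$ for the splitting of $z\in\mathbb V$ into its positive and negative parts. Both maps $z\mapsto z_\pm$ are nonexpansive. The symbol $O_*(t)$ denotes a quantity of norm at most $(d\log(1/u))^C\,t$, with $C$ an absolute constant.

## 2 The path-following method and the treatment of noise

### 2.1 The regularized central path

Let $M$ be a skew-symmetric operator on $\mathbb V\times\mathbb R^m$, let $a$ be a vector in this space, and let $\epsilon>0$. We first consider the problem of finding $v=(x,y)$ and $s$ with

$$Mv+\epsilon(v-a)=(s,0),\qquad x\succeq0,\quad s\succeq0,\quad\langle x,s\rangle=0. \tag{2}$$

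By strong monotonicity, (2) has exactly one solution $v^\circ$ [14]. We call $(v,s)$ an *$\omega$-solution* if the last three conditions hold exactly and the equation has a residual of norm at most $\omega$. We call $v^*=(x^*,y^*)$ a *ray* of $M$ if $x^*\succeq0$ and $Mv^*=(s^*,0)$ with $s^*\succeq0$.

**Property 2.1.** *$M$ has a nonzero ray. Every $\omega$-solution of (2) and every ray $v^*$ satisfy*

$$\|v-v^\circ\|\le\frac\omega\epsilon,\qquad |\langle v,v-a\rangle|\le\frac\omega\epsilon\|v\|,\qquad\langle v^*,v-a\rangle\ge-\frac\omega\epsilon\|v^*\|. \tag{3}$$

**Proof.** For the first inequality, subtract the equations of $v$ and $v^\circ$, multiply by $v-v^\circ$, and use $\langle x-x^\circ,s-s^\circ\rangle\le0$. For the second, multiply the equation by $v$. For the third, multiply it by $v^*$, and use $\langle v^*,Mv\rangle=-\langle s^*,x\rangle\le0$ and $\langle x^*,s\rangle\ge0$.

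Now take $a=(I,0)$. Then $v^\circ\neq0$, since otherwise $s^\circ=-\epsilon I$. Moreover $Mv^\circ=(s^\circ+\epsilon I,0)-\epsilon v^\circ$. Hence every limit point of $v^\circ/\|v^\circ\|$ as $\epsilon\to0$ is a ray. ∎

To solve (2) we follow, as $\mu$ decreases from $1$, the zeros of

$$F(v)=Mv+\theta(v-a)-(\mu x^{-1},0),\qquad\theta=\max\{\mu,\epsilon\}.$$

The Jacobian of $F$ is $M+H$, where $Hh=\theta h+(\mu x^{-1}h_xx^{-1},0)$ for $h=(h_x,h_y)$. We use the local norms

$$\|h\|_H^2=\langle h,Hh\rangle/\mu,\qquad\|g\|_*^2=\langle g,(\mu H)^{-1}g\rangle .$$

Dropping either term of $H$ gives

$$\begin{aligned}\|h\|&\le\sqrt{\mu/\theta}\,\|h\|_H,&\|x^{-1/2}h_xx^{-1/2}\|&\le\|h\|_H,\\ \|g\|_*&\le\|g\|/\sqrt{\theta\mu},&\|(g_x,0)\|_*&\le\|x^{1/2}g_xx^{1/2}\|/\mu .\end{aligned} \tag{4}$$

### 2.2 The path-following method

We work in the standard model of arithmetic. Each operation $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$. Comparisons and sign changes are exact, and overflow and underflow do not occur. We use three classical facts.

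- **(F1)** Matrix sums, products and norms have error $O_*(u)$ when the operands are $O_*(1)$ [9, Ch. 3].
- **(F2)** Householder QR returns the exact triangular factor of $B+O_*(u\|B\|)$, and the corresponding orthogonal factor up to $O_*(u)$. A square system solved by it has normwise relative backward error $O_*(u)$. A triangular system solved by substitution has entrywise relative backward error $O_*(u)$ [9, Chs. 8, 19].
- **(F3)** The classical Jacobi method, applied to each block of $z\in\mathbb V$, returns the exact eigenvalues of some $z+O_*(u\|z\|)\in\mathbb V$, and an orthogonal eigenvector matrix of it up to $O_*(u)$. It takes $O(N^2\log(1/u))$ operations [24, Ch. 5]. For linear programs this step is void.

When $\mu$ is near $u^2$, the matrices $x$ and $s=\mu x^{-1}$ can have eigenvalues far below their own rounding errors. We therefore carry only $z=x-s$ from one iteration to the next. If $z=Q\,\mathrm{diag}(z_i)\,Q^T$, then $x=Q\Lambda Q^T$ and $s=Q\Sigma Q^T$, where $\Lambda=\mathrm{diag}(x_i)$, $\Sigma=\mathrm{diag}(s_i)$, $x_i-s_i=z_i$ and $x_is_i=\mu$. The larger of $x_i,s_i$ is $(|z_i|+\sqrt{z_i^2+4\mu})/2$, and the smaller is $\mu$ divided by the larger. Both are thus computed with relative error $O(u)$.

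Let $U$ be the orthogonal map $(h_x,h_y)\mapsto(Qh_xQ^T,h_y)$. Then $U^THU$ is diagonal, with entries $\theta+\mu/(x_ix_j)$ and $\theta$. We put $D=(U^THU)^{-1/2}$.

An error $u$ in $F$ can have local norm $u/\sqrt{\theta\mu}$, which is enormous near the end of the path. So we do not correct the entries of $U^TF$ that lie below a threshold $\eta=O_*(u)$, fixed in Section 3. We collect them in a shift $r$ and follow the path of the equation $F(v)=r$.

**Algorithm 1.** The input is a skew-symmetric $M$ with $\|M\|\le1/(100\sqrt n)$, a vector $a$ with $\|a\|\le1/100$, and numbers $0<\omega\le\epsilon\le1$. Set $z=0$, $y=0$, $r=0$, $\mu=1$, and repeat the following steps.

1. Set $\theta=\max\{\mu,\epsilon\}$. Compute $Q,\Lambda,\Sigma$ from $z$, and form $v=(x,y)$ and $s$.
2. If $n\mu\le(\omega/20)^2$, compute $\bar z=x-[Mv+\epsilon(v-a)]_x$ and return $\bar v=(\bar z_+,y)$, $\bar s=\bar z_-$.
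3. Compute $f=U^T(Mv+\theta(v-a)-(s,0)-r)$. Split $f=f'+f''$, where $f'$ holds the entries of modulus greater than $\eta$. Set $r^+=r+Uf''$.
4. Solve $(I+DU^TMUD)\xi=-Df'$ by Householder QR, and set $(\hat h_x,h_y)=D\xi$.
5. Set $\mu^+=(1-1/(150\sqrt n))\mu$, $y^+=y+h_y$, $P=\Lambda^{-1/2}\hat h_x\Lambda^{-1/2}$ and
$$z^+=Q\Big[\Lambda^{1/2}(I+P)\Lambda^{1/2}-\frac{\mu^+}{\mu}\Sigma^{1/2}(I+P)^{-1}\Sigma^{1/2}\Big]Q^T. \tag{5}$$
Continue with $(z^+,y^+,r^+,\mu^+)$.

**Remark 2.1.** If only $\|M\|,\|a\|\le10d$ is known, put $k=2000d^2$ and run the algorithm on $(M/k,\,a/k,\,\epsilon/k,\,\omega/(2k^2))$. Then multiply $\bar v$ by $k$ and $\bar s$ by $k^2$. This multiplies the residual by $k^2$, and the rounding of the scaled data adds $O_*(u)$. We make this reduction without further mention.

**Remark 2.2.** All complementary pairs that we return are positive multiples of $\bar z_+$ and $\bar z_-$. For linear programs they are explicit vectors with disjoint supports. For semidefinite programs they are specified by $\bar z$ and the two multipliers. Forming their entries costs a further error of $O_*(u\|\bar z\|)$ times the multiplier.

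### 2.3 The treatment of rank-deficient and badly scaled problems

We scale the data of (1) so that $\|A\|,\|b\|,\|c\|\le1$. If each has norm comparable to one, the absolute perturbations below are relative perturbations. There are three possible outputs:

- (i) an *optimal solution*: $Ax=b$, $A^Ty+s=c$, $x,s\succeq0$, $\langle x,s\rangle=0$;
- (ii) a *certificate of primal infeasibility*: $A^Ty+s=0$, $s\succeq0$, $b^Ty>0$;
- (iii) a *certificate of dual infeasibility*: $Ax=0$, $x\succeq0$, $\langle c,x\rangle<0$.

If $m>N$, let $y$ be the last column of the computed orthogonal factor of $A$, with its sign chosen so that the computed $b^Ty$ is nonnegative. Then $A^Ty=O_*(u)$, so $y$ and $s=0$ satisfy (ii) for data within $O_*(u)$. (Section 4 recovers solutions of such problems as well.)

Let $m\le N$. Take a Householder reflection $W$ with $Wb=b_0e_m$, where $e_m$ is the last unit vector. Factor $WA=L\hat A$, with $L$ lower triangular and $\hat A\hat A^T=I$. If $b_0$ or a diagonal entry of $L$ vanishes, replace it by $u$. Choose signs so that $t_0=b_0/L_{mm}>0$. We call $(\hat A,e_m,c)$ the *reduced problem*. An output $(x,y,s)$ for it is mapped back to

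$$(t_0x,\ W^TL^{-T}y,\ s). \tag{6}$$

By (F2) we may let $\hat A$ denote a matrix with exactly orthonormal rows, within $O_*(u)$ of the computed one. No rank decision is made.

For $\lambda>0$ put $\beta=\min\{1,\lambda\}$ and $\gamma=\min\{1,1/\lambda\}$. Append to $x$ a block $\tau$ of order one, with slack $\kappa$. For $v=(x,\tau,y)$ define

$$M_\lambda v=\big(\gamma\tau c-\hat A^Ty,\ \ \beta y_m-\gamma\langle c,x\rangle,\ \ \hat Ax-\beta\tau e_m\big),\qquad a_\lambda=(I,1,0)-M_\lambda(I,1,0). \tag{7}$$

Then $M_\lambda$ is skew-symmetric, $\|M_\lambda\|\le3$ and $\|a_\lambda\|\le4\sqrt{n+1}$. A small residual in this system yields a small backward error when neither of

$$p=\|x\|+\beta\tau,\qquad q=\|y\|+\gamma\tau$$

is small. The parameter $\lambda$ serves to balance them.

**Algorithm 2.** Let $\omega$ be the number $u_1$ of Theorem 3.1. Put $\epsilon=1000\,\omega$ and $\epsilon'=5\epsilon\sqrt{n+1}$. To *evaluate* $\lambda$ means to run Algorithm 1 on $(M_\lambda,a_\lambda,\epsilon,\omega)$ and to compute $p$ and $q$.

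1. Dispose of the case $m>N$, or form the reduced problem.
2. Evaluate $\lambda=1/\epsilon$. If $p\le q$, select (ii) and go to step 6.
3. Evaluate $\lambda=\epsilon$. If $p\ge q$, select (iii) and go to step 6.
4. Bisect in $\log\lambda$, keeping $p<q$ at one end and $p\ge q$ at the other. Stop when the interval is shorter than $1/(C_2\sqrt n)$, where $C_2$ is a large absolute constant. Keep the output at either end.
5. If $\tau>0$, select (i). If $\tau=0$, select (ii) when $y_m\ge-\epsilon'$, and (iii) otherwise.
6. Form the output as follows, and map it back by (6).
   - In case (i), first replace $y_m$ by $\gamma\langle c,x\rangle$ if $\lambda\ge1$. Then take $(x/(\beta\tau),\,y/(\gamma\tau),\,s/(\gamma\tau))$.
   - In case (ii), replace $y_m$ by $\max\{y_m,\epsilon'\}$ and take $(y,s)$.
   - In case (iii), take $x$.

## 3 Algorithm analysis

We begin with Algorithm 1. The symbols $\mu,\theta,y,r,z_i,f$ denote computed values. The symbol $Q$ denotes the exactly orthogonal matrix of (F3). From these we define $x,s,U,H,D$ in exact arithmetic, so that $s=\mu x^{-1}$ holds exactly. We shall show that every iterate satisfies the proximity condition

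$$F(v)=r+e+g,\qquad\|e\|\le\frac\eta{400},\qquad\|g\|_*\le\frac1{20},\qquad\|r\|+\|e\|\le\frac\omega{100}, \tag{8}$$

for some vectors $e$ and $g$.

The constants are chosen in the following order. The terms $O_*(u)$ in the proofs of Lemma 3.3 and Theorem 3.1 have bounds that do not depend on $\eta$, $\omega$ or $\epsilon$. We fix $\eta=O_*(u)$ so that each of them is at most $\eta/400$. The number of iterations is $K=O(\sqrt n\log(2n/\omega))$, and throughout the run $\theta\ge\omega$ and $\sqrt\mu\ge\omega/(25\sqrt n)$. So there is an absolute constant $C_1$ such that the assumption

$$\omega\ge u_1:=(d\log(1/u))^{C_1}u$$

implies

$$(2K\sqrt d+1)\,\eta\le\omega/100,\qquad\eta\le10^{-3}\min\{\theta,\sqrt\mu\}. \tag{9}$$

We assume this from now on. We also take $C_1$ large enough to cover Remark 2.1 and the rounding of $M_\lambda$ and $a_\lambda$.

The first lemma shows that an error in $z$ changes $x$ and $s$ little, in both the absolute and the relative sense.

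**Lemma 3.1.** *Let $x,x'\succ0$, $s=\mu x^{-1}$, $s'=\mu x'^{-1}$, $z=x-s$ and $z'=x'-s'$. Then $\|x-x'\|$ and $\|s-s'\|$ are at most $\|z-z'\|$. If $\|z-z'\|\le10^{-3}\sqrt\mu$, then $x'\preceq1.001\,x$.*

**Proof.** Let $\nu_i>0$ be the eigenvalues of $x^{-1}x'$. Then $-\langle x-x',s-s'\rangle=\mu\sum_i(\nu_i+\nu_i^{-1}-2)$, and so

$$\|z-z'\|^2=\|x-x'\|^2+\|s-s'\|^2+2\mu\sum_i\frac{(\nu_i-1)^2}{\nu_i}.$$

All assertions follow. ∎

**Lemma 3.2.** *Condition (8) implies $\|v\|\le2\sqrt n$ and $\|s\|\le3\sqrt n$.*

**Proof.** We have $\langle F(v),v\rangle=\theta\langle v-a,v\rangle-n\mu$. Since $\mu\le\theta$,

$$\langle g,v\rangle\le\|g\|_*\big(\mu\theta\|v\|^2+n\mu^2\big)^{1/2}\le0.05\,\theta\,(\|v\|+\sqrt n).$$

Also $\|r+e\|\le\theta/100$. Hence $\|v\|^2\le n+0.07\|v\|+0.05\sqrt n$, which gives the first bound.

Next, $\|\mu H\|\le1+\|s\|^2$, so $\|g\|\le0.05(1+\|s\|)$. The second bound now follows from $(s,0)=Mv+\theta(v-a)-r-e-g$. ∎

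**Lemma 3.3.** *Every iterate of Algorithm 1 satisfies (8).*

**Proof.** Initially $x=s=I$, $\theta=\mu=1$ and $F(v)=M(I,0)-a$ has norm at most $0.02$. So (8) holds with $r=e=0$. Assume (8) at all iterates up to the current one. We follow steps 3 to 5.

*The residual.* By Lemma 3.2, all operands in step 3 are $O_*(1)$. Therefore

$$F(v)=r+Uf+O_*(u)=r^++Uf'+O_*(u). \tag{10}$$

Comparison with (8) gives $\|f-U^Tg\|\le\eta/200$. An entry with $|f_j|>\eta$ thus satisfies $|(U^Tg)_j|\ge0.995\,|f_j|$. So $|f'_j|\le1.01\,|(U^Tg)_j|$ for every $j$. Since $U^THU$ is diagonal, this entrywise bound gives

$$\|Df'\|/\sqrt\mu=\|Uf'\|_*\le1.01\,\|g\|_*\le0.0505. \tag{11}$$

Moreover $\|f''\|\le\sqrt d\,\eta$, so $\|r^+\|\le\|r\|+2\sqrt d\,\eta$. By (9), the last inequality of (8) persists as long as the bound on $e$ does.

*The Newton step.* Let $B=I+DU^TMUD$. Since $B-I$ is skew-symmetric, $\|B^{-1}\|\le1$. Since $\|D\|^2\le1/\theta$, we have $\|B\|\le2/\theta$. The entries of $D$ are computed with relative error $O(u)$, so $B$ is formed with error $O_*(u)/\theta$.

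Let $\hat h=(\hat h_x,h_y)$ be the computed step. Put $h=U\hat h$ and $\xi'=D^{-1}\hat h$. The vector $\xi'$ agrees with the computed $\xi$ up to entrywise relative errors $O(u)$. By (F2),

$$\|B\xi'+Df'\|\le\frac{O_*(u)}\theta\big(\|\xi'\|+\|Df'\|\big).$$

By (9) and $\|B^{-1}\|\le1$, the left side is at most $10^{-3}\|Df'\|$, and $\|\xi'\|\le1.001\|Df'\|$. With $g_1=Uf'+(M+H)h$, we obtain from (11) and (4)

$$\|g_1\|_*\le0.001,\qquad\|h\|_H\le0.051,\qquad\|h\|\le0.051,\qquad\|P\|\le0.051 .$$

Let $\tilde v=(\tilde x,\tilde y)=v+h$. Then $0\prec\tilde x\preceq1.051\,x$. The remainder $g_2=F(\tilde v)-F(v)-(M+H)h$ equals $-\mu(\tilde x^{-1}-x^{-1}+x^{-1}h_xx^{-1},\,0)$. By (4),

$$\|g_2\|_*\le\|P^2(I+P)^{-1}\|\le0.003 .$$

*The new parameters.* Let $F^+$ be the map $F$ with the parameters $\theta^+,\mu^+$. Then

$$g_3:=F^+(\tilde v)-F(\tilde v)=(\theta^+-\theta)(\tilde v-a)+(\mu-\mu^+)(\tilde x^{-1},0).$$

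Both parameters fall by a fraction of at most $1/(100\sqrt n)$, and the first term vanishes unless $\theta=\mu$. Hence (4) and Lemma 3.2 give

$$\|g_3\|_*\le\frac{2\sqrt n+0.061}{100\sqrt n}+\frac{\|(I+P)^{-1}\|}{100\sqrt n}\le0.032 .$$

With $g^+=g_1+g_2+g_3$, equation (10) becomes

$$F^+(\tilde v)=r^++g^++O_*(u),\qquad\|g^+\|_*\le0.036. \tag{12}$$

*The new iterate.* In exact arithmetic, (5) equals $\tilde z=\tilde x-\mu^+\tilde x^{-1}$. The entries of $P$ are computed with relative error $O(u)$. The matrix $I+P$ has condition number below $2$, and all factors in (5) are $O_*(1)$ by Lemma 3.2. Together with (F3), this shows that the next iterate satisfies $x^+-s^+=\tilde z+O_*(u)$ and $y^+=\tilde y+O_*(u)$.

Lemma 3.1 now gives $x^+=\tilde x+O_*(u)$ and $s^+=\mu^+\tilde x^{-1}+O_*(u)$. So (12) yields $F^+(v^+)=r^++e^++g^+$ with $e^+=O_*(u)$, that is, $\|e^+\|\le\eta/400$.

By (9), Lemma 3.1 also gives $x^+\preceq1.001\,\tilde x\preceq1.053\,x$. Hence $\mu^+H^+\succeq(0.99/1.053)^2\,\mu H$. The local norm of $g^+$ at the new iterate is therefore at most $1.07\times0.036<1/20$. ∎

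**Theorem 3.1.** *If $u_1\le\omega\le\epsilon\le1$, then Algorithm 1, run in floating-point arithmetic, returns an $\omega$-solution of (2) after $O(\sqrt n\log(2d/\omega))$ iterations.*

**Proof.** At termination $\theta=\epsilon$. With $g$ from (8), let $w=H^{-1}g$, so that $\|w\|_H\le1/20$. Put $s'=s+\mu x^{-1}w_xx^{-1}$. By (4), $0\preceq s'\preceq1.05\,s$ and $\epsilon\|w\|\le\sqrt\mu/20$. Condition (8) now reads

$$Mv+\epsilon(v-a)-(s',0)=r+e+\epsilon w,$$

and the right side has norm at most $0.013\,\omega$.

Let $z'=x-s'$. Since $x-z'_+=s'-z'_-$ and all four matrices are positive semidefinite,

$$\|x-z'_+\|^2=\langle x-z'_+,\,s'-z'_-\rangle\le\langle x,s'\rangle\le1.05\,n\mu\le(0.06\,\omega)^2 .$$

The computed $\bar z$ satisfies $\|\bar z-z'\|\le0.013\,\omega+O_*(u)\le0.02\,\omega$. So $\bar z_+$ and $\bar z_-$ lie within $0.08\,\omega$ of $x$ and $s'$, respectively. They are exactly complementary, and the residual of the output is at most $0.013\,\omega+(\|M\|+\epsilon+1)\,0.08\,\omega<\omega$. ∎

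We turn to Algorithm 2. Let $v(\lambda)$ be the exact solution of (2) for $(M_\lambda,a_\lambda,\epsilon)$.

**Lemma 3.4.** *We have $1/2\le\|v(\lambda)\|\le\|a_\lambda\|$ and $\|v(\lambda)-a_\lambda\|\le\|a_\lambda\|$. If $t=|\log(\lambda'/\lambda)|\le1$, then $\|v(\lambda')-v(\lambda)\|=O(t\sqrt n)$.*

**Proof.** By (3), $v(\lambda)$ is orthogonal to $v(\lambda)-a_\lambda$. This gives both upper bounds.

Let $v^*=(x^*,\tau^*,y^*)$ be a nonzero ray, with $M_\lambda v^*=(s^*,\kappa^*,0)$. Since $\hat A$ has orthonormal rows, $\|y^*\|=\|\gamma\tau^*c-s^*\|\le\tau^*+\|s^*\|$. Therefore

$$\langle a_\lambda,v^*\rangle=\operatorname{tr}x^*+\tau^*+\operatorname{tr}s^*+\kappa^*\ge\|v^*\|/2 .$$

By (3), $\langle v(\lambda),v^*\rangle\ge\langle a_\lambda,v^*\rangle$, and the lower bound follows.

For the last assertion we may assume that $\lambda$ and $\lambda'$ lie on the same side of $1$. Then one of $\beta,\gamma$ is multiplied by $k=e^{\pm t}$. So $M_{\lambda'}=TM_\lambda T$, where $T$ multiplies $(x,\tau,y)$ by $(k^{1/2},k^{1/2},k^{-1/2})$ if $\gamma$ changes, and by $(k^{-1/2},k^{1/2},k^{1/2})$ if $\beta$ changes. Write $v'=v(\lambda')$. Multiplying its equation by $T^{-1}$ shows that $Tv'$ is an $\omega'$-solution for the parameter $\lambda$, with

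$$\omega'=\epsilon\,\|Tv'-a_\lambda-T^{-1}(v'-a_{\lambda'})\|=O(\epsilon t\sqrt n).$$

Now apply the first inequality of (3), and note that $\|Tv'-v'\|=O(t\sqrt n)$. ∎

**Lemma 3.5.** *Let $\epsilon'\le10^{-3}$. The output formed in step 6 is exact for a problem $(\hat A+E,\ e_m,\ c+\Delta c)$ with $\|E\|,\|\Delta c\|=O(\epsilon')$.*

**Proof.** The stored $M_\lambda$ and $a_\lambda$ have errors $O_*(u)$. By Theorem 3.1, each evaluation therefore gives a $2\omega$-solution $(v,(s,\kappa))$ for the exact ones. By (3), $\|v-v(\lambda)\|\le1/500$. Lemma 3.4 then gives $p+q\ge\|v\|\ge0.49$, $\epsilon\|v\|\le\epsilon'$, and

$$\|\hat Ax-\beta\tau e_m\|\le\epsilon',\qquad\|\hat A^Ty+s-\gamma\tau c\|\le\epsilon',\qquad|\beta y_m-\gamma\langle c,x\rangle-\kappa|\le\epsilon'. \tag{13}$$

If step 4 is reached, Lemma 3.4 shows that for large $C_2$ the values of $p-q$ at the two final ends differ by at most $0.09$. The computed values have opposite signs and errors $O_*(u)$. So $|p-q|\le0.1$, and

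$$p\ge0.19,\qquad q\ge0.19. \tag{14}$$

*Case (ii).* We claim that $\|y\|\ge0.19$, $\|\hat A^Ty+s\|\le2\epsilon'$ and $y_m\ge-2\epsilon'$. In step 2 this follows from (13), $\gamma=\epsilon$, $\beta=1$ and $q\ge0.24$. In step 5 it follows from (13), (14) and $\tau=0$. Step 6 changes $y$ by at most $3\epsilon'$ and makes $y_m>0$. For this $y$, take $E=-y(\hat A^Ty+s)^T/\|y\|^2$.

*Case (iii).* We claim that $\|x\|\ge0.19$, $\|\hat Ax\|\le2\epsilon'$ and $\langle c,x\rangle\le2\epsilon'$. In step 3 this follows from (13), $\beta=\epsilon$, $\gamma=1$ and $p\ge0.24$. In step 5 we have $\tau=0$ and $y_m<-\epsilon'$, so (13) gives $\gamma\langle c,x\rangle<(1-\beta)\epsilon'$. As $\beta=1$ or $\gamma=1$, the claim again holds. Take $E=-\hat Axx^T/\|x\|^2$ and $\Delta c=-3\epsilon'x/\|x\|^2$.

*Case (i).* Here $\tau>0$ and $\kappa=0$. By (13), $\beta\tau\le\|x\|+\epsilon'$, so (14) gives $\|x\|\ge0.09$. After the replacement in step 6 we have

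$$|\beta y_m-\gamma\langle c,x\rangle|=O(\gamma\epsilon'). \tag{15}$$

Indeed, for $\lambda<1$ this is (13), since $\gamma=1$. For $\lambda\ge1$ we have $\beta=1$, and the replacement leaves only a rounding error $\gamma\,O_*(u)$. It moves $y$ by at most $2\epsilon'$. So the first two bounds of (13) still hold with $O(\epsilon')$, and $\|y\|+\gamma\tau\ge0.18$.

By (15) there is a multiple $\Delta c$ of $x$, of norm $O(\epsilon')$, with $\beta y_m=\gamma\langle c+\Delta c,x\rangle$. Put

$$r_p=\beta\tau e_m-\hat Ax,\qquad r_d=\gamma\tau(c+\Delta c)-s-\hat A^Ty .$$

Both are $O(\epsilon')$. Since $\langle x,s\rangle=0$, we have $y^Tr_p=\langle x,r_d\rangle$. If $\|y\|\ge0.09$, we use the two-sided correction of [12],

$$E=\frac{r_px^T}{\|x\|^2}+\frac{y\,r_d^T}{\|y\|^2}-\frac{(y^Tr_p)\,y\,x^T}{\|x\|^2\|y\|^2}.$$

It satisfies $Ex=r_p$, $E^Ty=r_d$ and $\|E\|=O(\epsilon')$. Otherwise $\gamma\tau\ge0.09$. We then take $E=r_px^T/\|x\|^2$ and add $(E^Ty-r_d)/(\gamma\tau)$ to $\Delta c$. In both cases

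$$(\hat A+E)x=\beta\tau e_m,\qquad(\hat A+E)^Ty+s=\gamma\tau(c+\Delta c),$$

which is (i) for the scaled output.

The scalar multiplications in step 6 and in (6) are themselves rounded. This amounts to entrywise relative errors $O(u)$ in $y$, and in $x$ and $s$ or their multipliers. Such errors preserve complementarity and, up to constants, the inequalities used above, including (15). So the construction applies to the rounded output. ∎

We can now prove the main result.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\epsilon_*=(d\log(1/u))^Cu<1$, and let $(A,b,c)$ be any floating-point data with $\|A\|,\|b\|,\|c\|\le1$. Then there are data $(\tilde A,\tilde b,\tilde c)$ with*

$$\|\tilde A-A\|\le\epsilon_*,\qquad\|\tilde b-b\|\le\epsilon_*,\qquad\|\tilde c-c\|\le\epsilon_*$$

*for which the output of Algorithm 2 is exactly an optimal solution (i), a certificate (ii) or a certificate (iii). The algorithm takes $O(\sqrt n\,\log(1/u)\log(n\log(1/u)))$ Newton steps, each of $O(d^3+d^2\log(1/u))$ operations in working precision.*

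**Proof.** The case $m>N$ was settled in Section 2.3, so let $m\le N$. For large $C$, the hypothesis gives $\epsilon'\le10^{-3}$. Let $(\hat x,\hat y,\hat s)$, $E$ and $\Delta c$ be given by Lemma 3.5.

By (F2), the vector $y$ computed in (6) satisfies $G^Ty=\hat y$ exactly, for a matrix $G=W'L'$. Here $W'=W^T+O_*(u)$, and $L'$ differs from $L$ by entrywise relative errors $O_*(u)$. In case (iii) take $G=W^TL$. Define

$$\tilde A=G(\hat A+E),\qquad\tilde b=t_0Ge_m,\qquad\tilde c=c+\Delta c .$$

Then $\tilde A(t_0\hat x)=t_0G(\hat A+E)\hat x$, $\tilde A^Ty=(\hat A+E)^T\hat y$ and $\tilde b^Ty=t_0\hat y_m$. So the output is exact for these data.

Since $\|G\|=O(1)$, we have $\tilde A=A+O(\epsilon')+O_*(u)$. Since $L'$ is lower triangular, $\tilde b=t_0L'_{mm}W'e_m=b+O_*(u)$, however large $t_0$ may be. Finally $\epsilon'=O_*(u)$, which proves the error bound.

The bisection makes $O(\log(n\log(1/u)))$ evaluations. By Theorem 3.1, each takes $O(\sqrt n\log(1/u))$ steps. ∎

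**Corollary 3.1.** *Let $\rho\ge\epsilon_*$. If all problems within distance $\rho$ of the input are primal and dual feasible, Algorithm 2 ends in case (i). If none of them is, it ends in case (ii) or (iii).*

This is immediate from Theorem 3.2. The reciprocal of the distance $\rho$ to ill-posedness is Renegar's condition number [16]. Feasibility is thus decided with $u=\rho/\mathrm{poly}(d,\log(1/\rho))$. The first power of $\rho$ is optimal, because a perturbation of the input slightly larger than $\rho$ can change the answer.

## 4 Recovery from noisy data

A rank-deficient problem is arbitrarily close to infeasible ones, so Theorem 3.2 permits a certificate as its output. Following [13], we now suppose that the underlying problem is known to be solvable, and we want its solution. One run of Algorithm 1 suffices, with no preprocessing.

Let the true data satisfy $\|A\|,\|b\|,\|c\|\le1$ and have an optimal solution $(x^*,y^*,s^*)$ in the sense of (i). Let $R\ge\|(x^*,1,y^*)\|$. Each of $A,b,c$ is observed with an error of norm at most $\delta$. The observed problem may be infeasible or unbounded, and its matrix may have a different rank. Define

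$$M(x,\tau,y)=\big(\tau c-A^Ty,\ b^Ty-\langle c,x\rangle,\ Ax-\tau b\big),\qquad a=(0,1,0),$$

and let $M_\delta$ be the same operator built from the observed data.

**Theorem 4.1.** *Let $\omega\ge\delta+u_1$ and $28R\omega\le\epsilon\le\min\{1,29R\omega\}$. Run Algorithm 1 on $(M_\delta,a,\epsilon,\omega)$, which takes $O(\sqrt n\log(2d/\omega))$ iterations. Its output has $\tau>0$, and $(X,Y,S)=(x,y,s)/\tau$ has the following properties.*

1. *It is an exact optimal solution for data $(A,\,b+\Delta b,\,c+\Delta c)$ with the true matrix $A$ and $\|(\Delta b,\Delta c)\|\le80R^2\omega$. Moreover $\|(X,1,Y)\|\le2R$.*
2. *$|\langle c,X\rangle-\langle c,x^*\rangle|\le320R^3\omega$.*
3. *For a linear program, its distance to the true primal-dual optimal set is at most $C_HR^3\omega$, where $C_H$ depends only on the true problem and the chosen solution.*

**Proof.** By Theorem 3.1 and (3), the output $v=(x,\tau,y)$ has $\|v\|\le2$. Since $\|M_\delta-M\|\le3\delta$, it is a $7\omega$-solution for the true operator $M$, and $7\omega/\epsilon\le1/(4R)$.

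The vector $v^*=(x^*,1,y^*)$ is a ray of $M$ with $\langle v^*,a\rangle=1$. The third inequality of (3) gives $\langle v^*,v\rangle\ge3/4$, so $\|v\|\ge3/(4R)$. The second then gives

$$\tau\ge\|v\|^2-\frac{\|v\|}{4R}\ge\frac23\|v\|^2>0,\qquad\frac{\|v\|}\tau\le2R .$$

Put $\Delta b=AX-b$ and $\Delta c=A^TY+S-c$. The first and third blocks of $a$ vanish. So the first and third blocks of the equation in (2) yield

$$\|(\Delta b,\Delta c)\|\le\frac{\epsilon\|v\|+\epsilon/(4R)}\tau\le\frac83R\epsilon\le80R^2\omega .$$

This proves part 1.

Both pairs $(X,S)$ and $(x^*,s^*)$ are complementary. Expanding $\langle X-x^*,S-s^*\rangle$ therefore gives

$$\langle s^*,X\rangle+\langle x^*,S\rangle=\Delta b^T(Y-y^*)-\langle\Delta c,X-x^*\rangle\le240R^3\omega. \tag{16}$$

Both terms on the left are nonnegative. Part 2 follows from $\langle c,X\rangle-\langle c,x^*\rangle=\langle s^*,X\rangle+\Delta b^Ty^*$.

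For a linear program the optimal set is the polyhedron

$$\{(x,y,s):\ Ax=b,\ A^Ty+s=c,\ x,s\ge0,\ \langle s^*,x\rangle+\langle x^*,s\rangle=0\}.$$

Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Part 3 follows from part 1 and (16). ∎

**Remark 4.1.** The order $\delta$ in parts 2 and 3 cannot be improved, as the single constraint $x_1=b_1$ shows. For linear programs in exact arithmetic this order was known [19]. Theorem 4.1 attains it in a precision no finer than the noise, up to the factor in $u_1$. Parts 1 and 2 also hold for semidefinite programs without interior points or strict complementarity.

## 5 Conclusions

Linear and semidefinite programs can be solved backward stably, with the iteration count of a short-step method up to a logarithmic factor. Rank deficiency, degeneracy and the absence of interior points cost nothing in backward error. When the data are a noisy copy of a solvable problem, the same path-following method gives errors proportional to the noise.

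The results are theoretical. We have not optimized the polynomial in the error bound, and we report no numerical experiments. The perturbations in Theorem 3.2 are small in norm but need not preserve the sparsity of $A$. It remains open whether a componentwise bound is possible, and whether the factor polynomial in $\log(1/u)$ can be removed.
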